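# FORKING AI EVALUATION: WHEN TO STOP, WHEN TO COPY, AND HOW MUCH CAN BE GUARANTEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized early stopping can make the evaluation of an AI agent cheaper without biasing its score, but it saves almost nothing when outcomes are decided late. An evaluator that can snapshot a sandbox has a second option, which is to copy a run in progress. Is there a saving that stopping and copying together always deliver? We answer this exactly for runs of a common length, in the limit where the conditional success probability moves in small steps. Given an accurate outcome predictor, an explicit rule needs at most $2/\pi$ of the cost of optimal task selection, whenever in the run the outcome is decided. The rule stays unbiased if the predictor is wrong, and no unbiased evaluator can guarantee more. We also find the minimax variance for every finite number $N$ of parallel sandboxes. It is given by Neyman's allocation formula, with $\sqrt{p(1-p)}$ replaced by a rescaled isoperimetric profile of the sphere $S^{N+1}$. On a task with even odds, two sandboxes achieve variance $1/\pi^2$, against $1/8$ for two independent runs.

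## 1 INTRODUCTION

A benchmark score for an AI agent is an average over long and expensive runs. The cost can be reduced by concentrating on tasks with uncertain outcomes (Zrnic and Candès, 2024; Wu et al., 2026), or by ending runs whose outcomes have become predictable (Shi et al., 2026). The ACES framework (Anonymous, 2026) combines these decisions in one randomized policy and corrects for them with a telescoping estimator. Its analysis identifies when early stopping improves on task selection. It does not guarantee the size of the improvement, and no stopping method can. If nothing is learned until the last few stages, almost the whole run must be paid for.

The obstacle is that an ACES policy can only decrease along a trajectory. This constraint disappears when the agent's context and environment can be saved and restored. The evaluator can then execute an uninformative prefix once and its informative continuation many times. Stopping helps when information arrives early, and copying helps when it arrives late. It is natural to suspect that an agent whose information arrives evenly defeats both.

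We show that this cannot happen unless the success probability jumps. We introduce **SAFE** (**S**top-**A**nd-**F**ork **E**valuation), which uses only an outcome predictor, and prove that its guarantee is the best possible. Our contributions are as follows.

- **A guaranteed saving.** For every agent whose success probability moves gradually, SAFE saves a fraction $1-2/\pi\approx36.3\%$ or more relative to optimal task selection, up to an explicit error term. The bound tolerates prediction error that need not shrink with the run length.
- **The exact value of $N$ sandboxes.** We determine the minimax variance for every $N$ and every list of task success probabilities. Earlier optimal splitting designs are asymptotic in the number of copies or in the rarity of the event, or are optimal within a restricted family (Appendix B).
- **Lower bounds for all unbiased evaluators.** The matching bounds allow nonlinear estimators and designs tuned to the agent's full transition law.
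- **Necessity of each ingredient.** The guarantee vanishes without copying, without stopping, or without gradual information.

## 2 Problem setup: Evaluation with Forks

A benchmark has $n$ fixed tasks. An *agent* specifies, for each task, a finite rooted tree of histories with all leaves at depth $T$. It also specifies transition probabilities $P(\cdot\mid h)$ and an outcome $Y\in\{0,1\}$ at each leaf. A *plain run* $\mathcal H_0,\dots,\mathcal H_T$ starts at a uniformly chosen root and follows $P$. Let $p(h)$ be the probability of success from $h$, and write
$$p_s=p(\mathcal H_s),\qquad \Delta_s=p_{s+1}-p_s,\qquad v_s=\mathbb E[\Delta_s^2\mid\mathcal H_s].$$
Task $i$ has root $o_i$ and success probability $\mu_i=p(o_i)\in(0,1)$. The target is $\mu=n^{-1}\sum_i\mu_i$.

An *execution* takes a root or a previously reached nonterminal history $h$, costs one unit, and returns a child of $h$. Each arrival at a history may be executed zero times (stopping), once, or several times (copying). An *evaluator* makes a bounded number of executions, adaptively and with private randomness, and reports $\widehat\mu$. An *$N$-pool evaluator* works in rounds $s=0,\dots,T-1$. In round $s$ it chooses at most $N$ histories of depth $s$, with repetition allowed, and executes them in parallel.

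An evaluator is *unbiased* if its mean equals the success rate under every choice of transition probabilities on the same trees. It may be tuned to a predictor, or even to $P$ itself. Unbiasedness prevents it from simply reporting what the predictor says. We measure efficiency by
$$W=\operatorname{Var}(\widehat\mu)\,\mathbb E[\text{cost}]/T. \tag{1}$$
Thus $W$ is proportional to the cost of reaching a given precision. Optimal task selection is Neyman (1934) allocation of complete runs, which gives $W=\big(n^{-1}\sum_i\sqrt{\mu_i(1-\mu_i)}\big)^2$. We ask how far below this baseline an evaluator can always get.

## 3 SAFE: Stop-And-Fork Evaluation

SAFE takes a predictor $\widehat p(h)\in[0,1]$, equal to $Y$ at the leaves, and converts predictions into effort through a family of profiles. Let $Z_N=\int_0^\pi\sin^N t\,dt$. For $x\in[0,1]$, define $\vartheta=\vartheta(x)\in[0,\pi]$ and $J_N$ by
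$$x=\frac1{Z_N}\int_0^{\vartheta}\sin^N t\,dt,\qquad J_N(x)=\frac{\sin^N\vartheta}{\sqrt N\,Z_N},\qquad J_\infty(x)=\varphi(\Phi^{-1}(x)). \tag{2}$$
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function.

The number $\sqrt N J_N(x)$ is the normalized boundary measure of a cap of volume fraction $x$ in the unit sphere $S^{N+1}$. The function $J_\infty$ is the Gaussian isoperimetric profile, and $J_1(x)=\sqrt{x(1-x)}$. For finite $N$ we have $J_N'=\sqrt N\cot\vartheta$. For all $1\le N\le\infty$,
$$J_NJ_N''+\frac{(J_N')^2}{N}=-1\quad\text{on }(0,1). \tag{3}$$
We write $\bar J_N=n^{-1}\sum_iJ_N(\mu_i)$, so that the baseline is $\bar J_1^2$. Both rules below use a resolution $\delta\in(0,1/6]$. Appendix A gives pseudocode.

### 3.1 When to Stop and When to Copy

The *budget rule* treats tasks independently. Along each trajectory it keeps a reference prediction, starting from $\widetilde p_0=\widehat p_0$. It resets $\widetilde p_s=\widehat p_s$ if $|\widehat p_s-\widetilde p_{s-1}|>\delta$, and otherwise keeps $\widetilde p_s=\widetilde p_{s-1}$. This prevents small prediction errors from triggering repeated copies. The policy is
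$$Q_s=\theta\,\frac{J_\infty(\widetilde p_s)+J_\infty(3\delta)}{\sqrt{T-s}},\qquad Q_{-1}=1, \tag{4}$$
where $\theta>0$ scales the expected cost.

Each task begins with one arrival at its root. Every arrival at depth $s<T$ is executed $M$ times, where $M$ is $Q_s/Q_{s-1}$ rounded at random to an adjacent integer so that its mean is preserved. A fall in $Q$ may stop the run, and a rise may copy it.

### 3.2 What to Run on a Fixed Pool

The *pool rule* makes exactly $N$ executions per round. Set
$$F=J_N+2J_N(\delta),\qquad G=\frac1n\sum_iF(\widehat p(o_i)),\qquad \epsilon=\frac{\delta}{G+\delta}.$$
The rule maintains a number $Q>\epsilon$, initially one. Given candidate histories $h^1,\dots,h^k$, it computes
$$Q^j=\epsilon+(Q-\epsilon)\frac{F(\widehat p(h^j))}{k^{-1}\sum_lF(\widehat p(h^l))}. \tag{5}$$
It keeps one candidate, choosing $h^j$ with probability $Q^j/(kQ)$, and replaces $Q$ by $Q^j$.

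The first candidates are the $n$ roots. In round $s$, the kept history $h_s$ is executed $N$ times, and its children $h_{s+1}^1,\dots,h_{s+1}^N$ become the next candidates. Let $Q_s$ be the value of $Q$ after $h_s$ is selected.

### 3.3 How to Estimate

Both rules add weighted prediction changes to the initial predictions. The budget rule reports
$$\widehat\mu=\frac1n\sum_i\psi_i,\qquad \psi_i=\widehat p(o_i)+\sum_{\text{executions }h\to h'\text{ of task }i}\frac{\widehat p(h')-\widehat p(h)}{Q(h)}. \tag{6}$$
When $Q$ never increases, $\psi_i$ is the ACES score. The pool rule reports
$$\widehat\mu=\frac1n\sum_i\widehat p(o_i)+\sum_{s<T}\frac1{Q_s}\Big\{\frac1N\sum_{j=1}^N\widehat p(h_{s+1}^j)-\widehat p(h_s)\Big\}. \tag{7}$$

## 4 Theoretical Investigation

Our results use two assumptions. The first is in force throughout.

**Assumption 1 (Faithful copies).** Given everything that has happened before it, an execution of $h$ returns a draw from $P(\cdot\mid h)$. Parallel executions are conditionally independent.

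**Assumption 2 (Gradual information).** The agent is *$\delta$-gradual*, meaning that a plain run satisfies
$$\Pr\big(\max_s|\Delta_s|>\delta\big)\le\delta^2. \tag{8}$$

Assumption 1 requires a history to capture the full state of the run. Assumption 2 says that a single stage is rarely decisive. It places no restriction on when information arrives, and $(p_s)$ need not be Markov.

**Proposition 1 (Validity with forks).** *Both rules are unbiased for every predictor. For any positive policy $Q$ used with Equation (6), the expected cost is $n\,\mathbb E\sum_{s<T}Q_s$ and*
$$n\operatorname{Var}(\widehat\mu)=\mathbb E\sum_{s<T}\Big\{\frac{v_s}{Q_s}+\kappa_s(p_s-\widehat p_s)^2\Big\},\qquad \kappa_s=\frac{Q_{s-1}}{Q_s^2}f_s(1-f_s). \tag{9}$$
*Here $f_s$ is the fractional part of $Q_s/Q_{s-1}$, and expectations refer to a plain run.*

If $Q$ depends only on the task, Equation (9) and Cauchy–Schwarz recover the baseline $W\ge\bar J_1^2$. The next result gives the value of letting $Q$ move in both directions.

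**Proposition 2 (Value of stopping and copying).**

*(a) Suppose the agent is $\delta$-gradual and $|\widehat p(h)-p(h)|\le\delta^2$ for all $h$. For every $\theta>0$, the budget rule satisfies*
$$\sqrt W\le\Big(1+\frac1{2\sqrt T}\Big)\bar J_\infty+\frac52J_\infty(3\delta). \tag{10}$$

*(b) For all $\mu_1,\dots,\mu_n$ and all $\delta,\gamma>0$, there is a $\delta$-gradual agent with these success probabilities on which every unbiased evaluator has $\sqrt W\ge\bar J_\infty-\gamma$.*

Our main result determines what remains of this gain under a hard limit on the number of sandboxes.

**Proposition 3 (Value of $N$ sandboxes).** *Fix an integer $N\ge1$.*

*(a) If the agent is $\delta$-gradual and $\widehat p=p$, the pool rule satisfies*
$$\sqrt{N\operatorname{Var}(\widehat\mu)}\le\bar J_N+2J_N(\delta)+\delta. \tag{11}$$

*(b) For all $\mu_1,\dots,\mu_n$ and all $\delta,\gamma>0$, there is a $\delta$-gradual agent with these success probabilities on which every unbiased $N$-pool evaluator has $\sqrt{N\operatorname{Var}(\widehat\mu)}\ge\bar J_N-\gamma$.*

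**Corollary 1 (Minimax variance and guaranteed gain).** *Fix $\mu_1,\dots,\mu_n$. Let the suprema range over $\delta$-gradual agents of any horizon with these success probabilities. Then*
$$\lim_{\delta\to0}\ \sup_{\text{agents}}\ \inf_{\text{unbiased}}W=\bar J_\infty^2,\qquad \lim_{\delta\to0}\ \sup_{\text{agents}}\ \inf_{\substack{\text{unbiased}\\ N\text{-pool}}}\operatorname{Var}(\widehat\mu)=\frac{\bar J_N^2}{N}. \tag{12}$$
*The gain over optimal task selection satisfies*
$$\frac{\bar J_1^2}{\bar J_N^2}\ge g_N,\qquad g_N=\frac{NZ_N^2}4\ \uparrow\ g_\infty=\frac\pi2, \tag{13}$$
*with equality when every $\mu_i=1/2$.*

The evaluators in Equation (12) are chosen with knowledge of the agent. SAFE attains the same limits while seeing only the success probabilities of the histories it visits. In the worst case, further knowledge of the dynamics has no value.

**Remark 1 (Why the sphere appears).** Informally, ignore the floor $\epsilon$, and regard $F(p_s)^2/Q_s$ as a reserve that pays for future variance. A small step of variance $v$ contributes $v/Q_s$ to $N\operatorname{Var}(\widehat\mu)$. It changes the reserve by about $\{FF''+(F')^2/N\}v/Q_s$. Equation (3) says that these two amounts cancel for every $v$. The total variance is then the same for all gradual agents, however their information is timed.

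## 5 Exact studies of the gain

This section gives analytic consequences of the results. We report no experiments.

### 5.1 How large is the guarantee?

Table 1 evaluates Equation (13). A second sandbox already provides more than half of the limiting variance reduction.

Table 1: Guaranteed improvement over optimal task selection at equal cost, as $\delta\to0$.

| Sandboxes $N$ | 1 | 2 | 3 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| Gain $g_N$ | 1 | $\pi^2/8$ | $4/3$ | $9\pi^2/64$ | 1.476 | $\pi/2$ |
| Variance reduction | 0% | 18.9% | 25.0% | 27.9% | 32.2% | 36.3% |

Unbalanced tasks gain more. The gain $\mu(1-\mu)/J_\infty(\mu)^2$ is about $2.9$ at $\mu=0.1$ and $13.9$ at $\mu=0.01$. For fixed $N$ and $\mu\to0$, Equation (2) gives $J_N(\mu)^2\asymp\mu^{2N/(N+1)}$. The minimax relative variance for a rare outcome therefore has order $\mu^{-2/(N+1)}$, compared with $\mu^{-1}$ for complete runs.

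### 5.2 When do stopping and copying help?

**Proposition 4 (Each ingredient is needed).** *Consider one task with $\mu=1/2$, so that the baseline is $W=1/4$. Fix $\delta,\gamma>0$.*

*(a) On some $\delta$-gradual agent, every unbiased evaluator that never copies a started run has $W\ge1/4-\gamma$.*

*(b) On some $\delta$-gradual agent, every unbiased evaluator that never stops a started run or a copy has $W\ge1/4-\gamma$.*

*(c) Without Assumption 2, for every $T$ there is an agent on which every unbiased evaluator has $W\ge1/4$.*

Part (a) covers every ACES policy and predictor, including the oracle ones.

**Limitations.** The minimax values are exact only as $\delta\to0$, and the error terms are not optimized. At $\mu=1/2$, Equation (10) beats the baseline only for $\delta$ below roughly $0.005$. We prove tolerance to prediction error for the budget rule only. The pool rule follows a single lineage, and its variance bound assumes an exact predictor. Runs of unequal length can be padded, but $W$ is then measured against the step limit instead of the mean length. We do not charge for snapshots or predictions.

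## A SAFE PROCEDURE

**Algorithm 1 (Budget rule).** Input: $\widehat p,\delta,\theta$.

1. Place one arrival at each root.
2. For $s=0,\dots,T-1$ and each arrival at depth $s$, update $\widetilde p_s$ and compute $Q_s$ by Equation (4). Execute the arrival $\lfloor Q_s/Q_{s-1}+U\rfloor$ times, where $U$ is a fresh uniform variable on $[0,1)$.
3. Report Equation (6).

**Algorithm 2 (Pool rule).** Input: $\widehat p,\delta,N$.

1. Set $Q=1$ and select $(h_0,Q_0)$ from the roots by Equation (5).
2. For $s=0,\dots,T-1$, execute $h_s$ on all $N$ sandboxes. Select $(h_{s+1},Q_{s+1})$ from the children by Equation (5).
3. Report Equation (7).

## B CONNECTION TO EXISTING LITERATURE

**Selection, stopping, and branching for agents.** The cumulative policy, the probability floor, and the telescoping score come from ACES (Anonymous, 2026). Equation (9) extends its variance formula to policies that may increase. Xiao (2026) studies how many rollouts to draw from one layer of saved checkpoints and compares worst-case variance ratios of two-stage designs. Khomich et al. (2026) derive a Neyman-type allocation of branches for policy gradients.

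**Splitting in Monte Carlo.** Copying and killing weighted trajectories is classical (Kahn and Harris, 1951). Growing one path by weighted selection among candidate extensions goes back to Rosenbluth and Rosenbluth (1955). Our reference prediction plays the role of a weight window in particle transport.

The closest optimality results concern weighted ensemble (Webber et al., 2020; Aristoff et al., 2023). They allocate copies in proportion to a local standard deviation, the analogue of $\sqrt{v_s}$. They bound the long-time variance within that family of methods and approach the bound as $N\to\infty$. Chraibi et al. (2018) optimize the asymptotic variance of interacting particle systems. Dean and Dupuis (2009) design splitting schemes from subsolutions in a large-deviation limit, which is related in spirit to our use of Equation (3). Gupta and Juneja (2026) optimize splitting for a given diffusion against the worst terminal threshold. These optima depend on the dynamics. Proposition 3 instead takes the worst case over dynamics, covers all unbiased estimators, and is sharp at each finite $N$.

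**Martingales and isoperimetry.** Among continuous martingales ending in $\{0,1\}$, the Bass martingale maximizes expected integrated volatility (Backhoff-Veraguas et al., 2020; Backhoff-Veraguas and Zhang, 2024). Combined with the $\sqrt{v_s}$ allocation, this predicts the constant $\bar J_\infty^2$ for an evaluator that knows the dynamics. The majority agent in our proof of Proposition 2(b) is a discrete Bass martingale. Proposition 2(a) shows that an approximate success predictor suffices to attain this constant.

The identity $J_\infty J_\infty''=-1$ is central to the work of Bobkov (1997) and Barthe and Maurey (2000). Equation (3) is the equality case of a known differential inequality for isoperimetric profiles (Bayle, 2004). To our knowledge, its connection with the variance of an $N$-particle method is new.

**Information bounds.** Proposition 2(b) uses the sequential Cramér–Rao argument of Wolfowitz (1947). Proposition 3(b) uses combinations of nonlocal likelihood ratios, following Barankin (1949). Both arguments are given in full below.

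## C PROOFS OF THE MAIN RESULTS

### C.1 Preliminary facts

**Profiles.** Each $J_N$ is concave, symmetric about $1/2$, and zero at the endpoints. It is therefore subadditive, and
$$|J_N(x)-J_N(y)|\le J_N(t),\qquad J_N(t)\ge2tJ_N(1/2)\qquad\text{for }|x-y|\le t\le\tfrac12. \tag{14}$$
Wallis's identity $NZ_NZ_{N-1}=2\pi$ gives $g_N=(\pi/2)Z_N/Z_{N-1}$. The ratio $Z_N/Z_{N-1}$ increases by Cauchy–Schwarz and tends to one. Hence $g_N\uparrow\pi/2$, and $J_N(1/2)^2=1/(4g_N)\ge1/(2\pi)$.

**Large jumps.** Let $\sigma$ be the first $s$ with $|\Delta_s|>\delta$, and set $\sigma=T$ if there is none. The event $\{\sigma=s\}$ is determined by $\mathcal H_{s+1}$ for $s<T$. For a $\delta$-gradual agent, orthogonality of the later increments gives
$$\mathbb E\sum_{s\ge\sigma}\Delta_s^2=\mathbb E\big[(Y-p_\sigma)^2\mathbf 1\{\sigma<T\}\big]\le\delta^2. \tag{15}$$

**Transcripts.** The transcript of an evaluator lists its executions and their results. There are finitely many transcripts. The probability of each is a factor independent of $P$, multiplied by $\prod P(h'\mid h)$ over its executions. The conditional law of the private randomness given the transcript does not depend on $P$. In lower bounds we may therefore replace $\widehat\mu$ by its conditional mean given the transcript, which preserves unbiasedness and does not increase variance. All expectations are then finite sums.

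Let $g(h,h')$ have conditional mean zero given $h$, and perturb the transitions to $P(h'\mid h)\{1+ug(h,h')\}$. The transcript's score at $u=0$ is $\sum_{\rm exec}g$, a sum of martingale differences. Differentiating the unbiasedness identity and applying Cauchy–Schwarz gives
$$\operatorname{Var}(\widehat\mu)\ \mathbb E\sum_{\rm exec}g^2\ \ge\ \Big(\mathbb E\Big[Y\sum_{s<T}g(\mathcal H_s,\mathcal H_{s+1})\Big]\Big)^2. \tag{16}$$
The expectation on the right refers to a plain run.

### C.2 Proof of Proposition 1

**The budget rule.** By induction on depth, the expected number of executions of a history $h$ in task $i$ is $\Pr(h\mid o_i)Q(h)$. This proves the cost formula.

Put $b=p-\widehat p$, which vanishes at the leaves. Let $Q^-(h)$ be the policy value at the parent of $h$, with $Q^-=1$ at a root. Substituting $\widehat p=p-b$ in Equation (6) and regrouping gives
$$\psi_i-\mu_i=\sum_{h\to h'}\frac{p(h')-p(h)}{Q(h)}+\sum_{\text{nonterminal arrivals }h}b(h)\Big\{\frac M{Q(h)}-\frac1{Q^-(h)}\Big\}.$$
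Taken in order of occurrence, the summands are martingale differences. Thus $\mathbb E\psi_i=\mu_i$ under any transition law. The rounding variable has variance $f_s(1-f_s)$, and the expected number of arrivals at $h$ is $\Pr(h\mid o_i)Q^-(h)$. Summing second moments and using independence across tasks proves Equation (9).

**The pool rule.** Let $\mathbb E^0$ refer to the same procedure with each candidate kept uniformly at random, while $Q$ is still updated by Equation (5). Under $\mathbb E^0$, the kept histories form a plain run. Each actual selection has likelihood ratio $Q^j/Q$ relative to uniform selection. These ratios telescope, so the likelihood ratio through the selection of $h_s$ is $Q_s$.

The $s$th correction in Equation (7) therefore has mean $\mathbb E^0[\widehat p(h_{s+1})-\widehat p(h_s)]$. Summing over $s$ proves unbiasedness. If $\widehat p=p$, the corrections are martingale differences with conditional variances $v_s/(NQ_s^2)$. In that case
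$$N\operatorname{Var}(\widehat\mu)=\mathbb E^0\sum_{s<T}\frac{\Delta_s^2}{Q_s}. \tag{17}$$
□

### C.3 Proof of Proposition 2

Write $I=J_\infty$, $c=I(3\delta)$, and $\widetilde I_s=I(\widetilde p_s)+c$. Equation (14) gives $c\ge2\delta$. Since $|\widetilde p_s-p_s|\le2\delta$, it also gives
$$I(x)\le\widetilde I_s\le I(p_s)+2c\qquad\text{whenever }|x-p_s|\le\delta.$$
Let $d_s=\mathbb E I(p_s)-\mathbb E I(p_{s+1})$. These numbers are nonnegative and sum to $\bar J_\infty$.

**Execution variance and cost.** For $p_s\in(0,1)$, Taylor's formula and $I''=-1/I$ give
$$I(p_s)+I'(p_s)\Delta_s-I(p_{s+1})=\int_{p_s}^{p_{s+1}}\frac{p_{s+1}-y}{I(y)}\,dy\ \ge\ \frac{\Delta_s^2}{2\widetilde I_s}\mathbf 1\{|\Delta_s|\le\delta\}.$$
If $p_s\in\{0,1\}$, then $\Delta_s=0$. Take expectations, and bound the large jumps using $\widetilde I_s\ge c$ and Equation (15). This yields
$$\theta\,\mathbb E\sum_s\frac{v_s}{Q_s}\le\sum_s2\sqrt{T-s}\,d_s+\frac{\delta^2\sqrt T}{c}.$$
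Since $\mathbb E I(p_t)=\sum_{s\ge t}d_s$, the expected cost per task $K$ satisfies
$$\frac K\theta\le\sum_sd_s\sum_{k=T-s}^Tk^{-1/2}+4c\sqrt T\le\sum_sd_s\big(1+2\sqrt T-2\sqrt{T-s}\big)+4c\sqrt T.$$
The terms that depend on the timing of information cancel when these two bounds are added.

**Variance from prediction error.** If $f$ is the fractional part of $x>0$, then $f(1-f)\le\min\{x,\ x|1-x|\}$. Hence $\kappa_0\le1/Q_0$ and $\kappa_s\le|1/Q_s-1/Q_{s-1}|$.

Let $R$ count the resets of $\widetilde p$ after stage zero. The sequence $\theta/Q_s=\sqrt{T-s}/\widetilde I_s$ starts at or below $\sqrt T/c$. Changes in its numerator contribute at most $\sqrt T/c$ to its total variation, and each reset contributes at most the same amount. Thus $\theta\sum_s\kappa_s\le(2+R)\sqrt T/c$.

Between successive resets, counting stage zero as the first, $p_s$ moves by at least $\delta-2\delta^2\ge\delta/2$. Resets are stopping times, and the squared increments of $p$ between them have total expectation at most $1/4$. Therefore $\mathbb ER\le\delta^{-2}$, and
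$$\theta\,\mathbb E\sum_s\kappa_s(p_s-\widehat p_s)^2\le\frac{(2\delta^4+\delta^2)\sqrt T}{c}.$$

**The upper bound.** Put $V=n\operatorname{Var}(\widehat\mu)$. Adding the three bounds and using $2\delta^2+2\delta^4\le c^2$ gives
$$2\sqrt{TW}=2\sqrt{VK}\le\theta V+K/\theta\le(2\sqrt T+1)\bar J_\infty+5c\sqrt T.$$
This proves (a).

**The lower bound.** Let $T=m+1$. The first $m$ stages reveal independent fair signs, with partial sums $S_s$. Task $i$ succeeds if $S_m>t_i$ and fails if $S_m<t_i$. The last stage breaks ties at random. Choose $t_i$ and the tie probability to give success probability $\mu_i$.

For $s<m$, we have $|\Delta_s|\le\max_j\Pr(S_{m-s-1}=j)\le C/\sqrt{m-s}$, with $C$ an absolute constant. Fix $k$ with $C/\sqrt k\le\delta$. A jump larger than $\delta$ can occur only after stage $m-k$, and only if $|S_{m-k}-t_i|\le k$. This event has probability $O(k/\sqrt m)$, so the agent is $\delta$-gradual for large $m$.

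Apply Equation (16) with $g$ equal to the revealed sign, and $g=0$ at the last stage. Then $\sum_{\rm exec}g^2$ is at most the cost, so $W\ge(\mathbb E[YS_m])^2/T$. On task $i$, the central limit theorem and uniform integrability give
$$\frac{\mathbb E[YS_m\mid o_i]}{\sqrt m}\longrightarrow\int_{\Phi^{-1}(1-\mu_i)}^\infty z\varphi(z)\,dz=J_\infty(\mu_i).$$
Averaging over tasks proves (b). □

### C.4 Proof of Proposition 3

The upper bound rests on a discrete form of Equation (3).

**Lemma 1 (One-step inequality).** *Let $X\in[0,1]$ have mean $p$. Put $m=\mathbb EF(X)$ and $\nu=1-1/N$. Then*
$$\mathbb E\Big[\Big\{(X-p)^2+\frac{F(X)^2}{N}+\nu mF(X)\Big\}\mathbf 1\{|X-p|\le\delta\}\Big]\le F(p)^2. \tag{18}$$

*Proof.* If $p\in\{0,1\}$, then $X=p$ and equality holds. Otherwise write $\omega=J_N(\delta)$, $a=F(p)$, and $d=a-m$. Concavity gives $d\ge0$. Equation (14) gives $\delta^2\le2\omega^2$.

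Suppose first that $d\ge2\omega$. We have $m\le a$, and $F(X)\le a+\omega$ when $|X-p|\le\delta$. The left side of Equation (18) is thus at most
$$\delta^2+(a+\omega)m\le2\omega^2+(a+\omega)(a-2\omega)\le a^2.$$

Now suppose that $d<2\omega$. Define
$$\Psi(x)=(x-p)^2+F(x)^2/N+2\nu(a-\omega)F(x),$$
and let $\ell$ be its tangent line at $p$. By Equation (3),
$$\tfrac12\Psi''(x)=\big\{F(x)/N+\nu(a-\omega)-J_N(x)\big\}J_N''(x).$$
This is nonpositive wherever $J_N(x)\le a-\omega=J_N(p)+\omega$. We claim that, for all $x\in[0,1]$,
$$\big\{(x-p)^2+F(x)^2/N\big\}\mathbf 1\{|x-p|\le\delta\}+2\nu(a-\omega)F(x)\le\ell(x). \tag{19}$$

If $|x-p|\le\delta$ or $F'(p)(x-p)<0$, then $J_N\le J_N(p)+\omega$ on the whole segment from $p$ to $x$. So $\Psi$ is concave there, and $\Psi(x)\le\ell(x)$ implies the claim. In the remaining case the indicator vanishes and $F'(p)(x-p)\ge0$. The tangent of $F^2/N$ at $p$ is then nonnegative at $x$, and $F$ lies below its own tangent. This proves Equation (19).

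Taking expectations in Equation (19) bounds the first two terms of Equation (18) by $a^2/N+2\nu(a-\omega)d$. The third is at most $\nu m^2=\nu(a-d)^2$. The sum of these bounds is $a^2+\nu d(d-2\omega)\le a^2$. □

**The upper bound.** Work under $\mathbb E^0$, and define
$$U_s=\mathbf 1\{s\le\sigma\}\frac{F(p_s)^2}{Q_s-\epsilon}.$$
This is known once $h_s$ has been selected. Let $\bar F$ be the average of $F(p(h_{s+1}^j))$ over the $N$ children. Equation (5) gives
$$U_{s+1}=\mathbf 1\{s<\sigma\}\frac{F(p_{s+1})\bar F}{Q_s-\epsilon}.$$
Under uniform selection, the kept child and the other $N-1$ children are conditionally independent and identically distributed. Averaging over the other children and applying Lemma 1 yields
$$\mathbb E^0\Big[U_{s+1}+\mathbf 1\{s<\sigma\}\frac{\Delta_s^2}{Q_s-\epsilon}\Big]\le\mathbb E^0U_s.$$
The initial selection gives $\mathbb E^0U_0=G^2/(1-\epsilon)$. Summing over $s$ bounds the terms with $s<\sigma$ in Equation (17). For the remaining terms, use $Q_s\ge\epsilon$ and Equation (15). Thus
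$$N\operatorname{Var}(\widehat\mu)\le\frac{G^2}{1-\epsilon}+\frac{\delta^2}{\epsilon}=(G+\delta)^2.$$
Since $G=\bar J_N+2J_N(\delta)$, this proves (a).

**A hardest agent.** Let $f=J_N/\sqrt N$. With $\vartheta=\vartheta(x)$ as in Equation (2),
$$f=\frac{\sin^N\vartheta}{NZ_N},\qquad f'=\cot\vartheta,\qquad f''=-\frac{Z_N}{\sin^{N+2}\vartheta},\qquad f'''=\frac{(N+2)Z_N^2\cos\vartheta}{\sin^{2N+3}\vartheta}.$$
Fix $0<\eta\le\min\{\delta Z_N,\ 1/(2N+2)\}$ and define
$$a(x)=\frac{\eta\sin^{N+1}\vartheta}{Z_N}=N\eta f\sin\vartheta,\qquad \alpha(x)=\eta\sin\vartheta,\qquad \beta(x)=\eta\cos\vartheta.$$
The function $a$ vanishes at $0$ and $1$, and $|a'|=(N+1)\eta|\cos\vartheta|\le1/2$. Hence $x\pm a(x)\in(0,1)$ whenever $x\in(0,1)$.

Let $T=m+1$. On task $i$, start from $x_0=\mu_i$. For $s<m$, reveal a fair sign $\xi_s$ and set $x_{s+1}=x_s+a(x_s)\xi_s$. The last stage draws $Y$ from the Bernoulli distribution with mean $x_m$. Then $p_s=x_s$ for $s\le m$, and the first $m$ jumps are at most $\delta$.

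As $m\to\infty$, the bounded martingale $x_m$ converges almost surely. Its increments $a(x_m)$ tend to zero, so its limit lies in $\{0,1\}$. Thus $\mathbb E(Y-x_m)^2=\mathbb E[x_m(1-x_m)]\to0$, and the agent is $\delta$-gradual for large $m$.

**What unbiasedness implies.** Fix an unbiased $N$-pool evaluator. Write $\alpha_{t,j},\beta_{t,j},\xi_{t,j}$ for the values associated with its $j$th execution in round $t$. Define
$$L_t=\prod_{s<t}\prod_j(1+\beta_{s,j}\xi_{s,j}),\qquad D_t=L_t\sum_j\alpha_{t,j}\xi_{t,j}.$$

For $t<m$, consider another transition law on the same trees. The signs have conditional mean $\beta(x_s)$ at stages $s<t$, and conditional mean $u\alpha(x_t)$ at stage $t$. Later transitions are unchanged, and $x_s$ remains the same function of the history. The likelihood ratio of the transcript is
$$L_t\prod_j(1+u\alpha_{t,j}\xi_{t,j}).$$
The success rate is $\widetilde{\mathbb E}[x_t+u\alpha(x_t)a(x_t)]$, where $\widetilde{\mathbb E}$ refers to a single run from a uniform root whose signs have conditional means $\beta(x_s)$. Differentiating the unbiasedness identity at $u=0$ gives
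$$\mathbb E[\widehat\mu D_t]=\widetilde{\mathbb E}[\alpha(x_t)a(x_t)]. \tag{20}$$

**Using the pool constraint.** Put $\rho=\sqrt{1-N\eta^2}$, $A_t=\sum_j\alpha_{t,j}^2$, and $B_t=\sum_j\beta_{t,j}^2$. Since $\alpha^2+\beta^2=\eta^2$, every choice of at most $N$ histories has $A_t+B_t\le N\eta^2<1$. Also $\prod_j(1+\beta_{t,j}^2)\le e^{B_t}\le(1-B_t)^{-1}$. Therefore
$$\rho^2\prod_j(1+\beta_{t,j}^2)\le\frac{1-A_t-B_t}{1-B_t}\le1-A_t.$$
Condition on the past and on the choices made for round $t$. The second moments of $D_t$ and $L_{t+1}$ are then $L_t^2A_t$ and $L_t^2\prod_j(1+\beta_{t,j}^2)$. It follows that
$$\rho^{2t}\,\mathbb ED_t^2\le\rho^{2t}\,\mathbb EL_t^2-\rho^{2t+2}\,\mathbb EL_{t+1}^2.$$
The $D_t$ are martingale differences and $L_0=1$. Hence $D=\sum_{t<m}\rho^tD_t$ has mean zero and $\mathbb ED^2\le1$. By Cauchy–Schwarz and Equation (20),
$$\sqrt{\operatorname{Var}(\widehat\mu)}\ge\mathbb E[\widehat\mu D]=\sum_{t<m}\rho^t\,\widetilde{\mathbb E}[\alpha(x_t)a(x_t)]. \tag{21}$$
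The right side does not depend on the evaluator.

**Evaluating the bound.** If $|y-x|\le a(x)$, then $a(y)\ge a(x)/2$. Consequently
$$|f'''(y)|\,a(x)^3\le8|f'''(y)|\,a(y)^3\le8(N+2)\eta^3/Z_N.$$
Taylor's formula therefore gives, uniformly in $x\in(0,1)$,
$$\widetilde{\mathbb E}[f(x_{t+1})\mid x_t=x]=f+\beta af'+\tfrac12a^2f''+O(\eta^3)=f+N\eta^2f\big(\cos^2\vartheta-\tfrac12\big)+O(\eta^3).$$
The implied constants depend only on $N$. Since $\rho=1-N\eta^2/2+O(\eta^4)$ and $\alpha a=N\eta^2f\sin^2\vartheta$, we obtain
$$\alpha(x)a(x)=f(x)-\rho\,\widetilde{\mathbb E}[f(x_{t+1})\mid x_t=x]+O(\eta^3).$$
Substitute this into Equation (21). The main terms telescope. The errors sum to $O(\eta)$, because $\sum_t\rho^t\le2/(N\eta^2)$. Using $J_N\le1$, we conclude that
$$\sqrt{N\operatorname{Var}(\widehat\mu)}\ge\bar J_N-\rho^m-O(\eta).$$
Choosing $\eta$ small and then $m$ large proves (b). □

### C.5 Proof of Corollary 1

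A $\delta$-gradual agent has a path from some $\mu_i$ to $\{0,1\}$ whose steps are all at most $\delta$. Hence $T\ge\min_i\min\{\mu_i,1-\mu_i\}/\delta$, which tends to infinity as $\delta\to0$. Equation (12) now follows from Propositions 1–3.

For Equation (13), it suffices to show that $r(x)=J_N(x)^2-x(1-x)/g_N$ is nonpositive on $[0,1/2]$. We have $r(0)=r(1/2)=r'(1/2)=0$. By Equation (3),
$$r''=-2+2(1-1/N)(J_N')^2+2/g_N.$$
This is nonincreasing on $(0,1/2]$, so $r'$ is concave there. If $r(x)>0$, the mean value theorem gives $0<y<x<z<1/2$ with $r'(y)>0>r'(z)$. This contradicts concavity, since $r'(1/2)=0$. The equality case follows from $r(1/2)=0$. □

### C.6 Proof of Proposition 4

Take $g(h,h')=p(h')-p(h)$ in Equation (16). Its right side is $\operatorname{Var}(Y)^2=1/16$. Thus, for any $T'>0$,
$$\mathbb E\sum_{\rm exec}g^2\le\frac{\mathbb E[\text{cost}]}{4T'}\quad\Longrightarrow\quad W\ge\frac{T'}{4T}. \tag{22}$$
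A single continuation from $h$ contributes at most $p(h)\{1-p(h)\}\le1/4$ to the expected sum, conditionally on everything before it begins.

**Without copying.** Take a $\delta$-gradual agent with $\mu=1/2$, and prepend $T'$ deterministic stages. Only runs that pass those stages contribute to the sum, and each has already cost $T'$. The hypothesis of Equation (22) holds. Letting $T'\to\infty$ proves (a).

**Without stopping.** Append the $T'$ deterministic stages instead. Decompose the executions into continuations, each launched by a start or an extra copy and then following the first execution of every arrival. A continuation launched during the appended stages contributes zero. Every other continuation must pay for all $T'$ of them. The hypothesis again holds, and letting $T'\to\infty$ proves (b).

**Without gradual information.** Let $p_s=\tfrac12+\tfrac12\zeta_s\sqrt{s/T}$, where $\zeta_s\in\{-1,1\}$. From stage $s$ to stage $s+1$, keep the sign with probability $\tfrac12\{1+\sqrt{s/(s+1)}\}$. This is a martingale from $1/2$ to $\{0,1\}$, with $v_s=1/(4T)$ at every history. The hypothesis of Equation (22) holds with $T'=T$ for every evaluator, which proves (c). □
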